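# Higher order approximation of regular and bang-singular optimal controls by control parameterization

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study optimal control problems with a bounded scalar control and free terminal state whose solution consists of finitely many arcs in a known order. The control is parameterized by piecewise polynomials of degree $k$ on a mesh attached to the unknown junction points, and the differential equations are solved exactly. Alt (2003) obtained the order $k+1$ for continuous controls under the strict Legendre-Clebsch condition and a nontangential junction condition. We extend this order to tangential junctions, and to control-affine problems with singular arcs of order one and discontinuous controls. We assume smooth data, a second-order condition, and a monotonicity condition at the junctions which is automatic for analytic data. If the junctions are nontangential, one scalar Newton step locates them with order $2k+2$ in the regular case. In the control-affine case the order is $2k+4$, provided that the control begins and ends with a boundary arc.

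**Keywords:** bound constraints, singular arcs, junction points, control parameterization, superconvergence.

## 1. Introduction

Junction points limit the accuracy of discretizations of control constrained problems. Dontchev, Hager, Veliov (2000) prove second order for Runge-Kutta schemes which do not resolve these points. The higher orders of Hager et al. (2019) depend on smoothness inside the mesh intervals, so that in general the exact junction points must belong to the mesh.

Alt (2003, Theorem 6.2) treats the junction point as an unknown. For piecewise polynomial controls of degree $k$ and mesh size $h$ he proves an error bound $O(h^{k+1})$ for the control, the state, the multipliers and the junction point. The optimal control has to be continuous, the strict Legendre-Clebsch condition has to hold, and the arcs have to meet nontangentially.

None of these results applies to singular arcs. Here the closest error estimate known to us is due to Felgenhauer (2016), who proves order one in $L^1$ for semilinear problems with bang-singular-bang controls. Pager, Rao (2022) compute singular controls by collocation and regularization. The shooting method of Aronna, Bonnans, Martinon (2013) and the collocation method of Crow, Rao (2026) use the equations obtained by differentiating the switching function until the control appears.

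We show that control parameterization has arbitrarily high order on singular arcs of order one, with neither regularization nor differentiated equations in the discrete system. One proof covers this case and Alt's regular case. Under smoothness and a second-order condition, Theorem 5.1 gives the order $k+1$ for the control on each arc. At a junction it requires only that the gap between the continued arcs be strictly monotone. This admits tangential junctions and is automatic for analytic data.

Suppose in addition that the junctions are nontangential and, in the control-affine case, that the first and last arcs are boundary arcs. Theorems 5.1 and 6.1 then give the following orders.

| | control, on each arc | state, adjoint | cost | junction points | junction points after one Newton step |
|---|---|---|---|---|---|
| Alt (2003) | $k+1$ | $k+1$ | – | $k+1$ | – |
| regular case | $k+1$ | $k+2$ | $2k+2$ | $k+1$ | $2k+2$ |
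| control-affine case | $k+1$ | $k+2$ | $2k+4$ | $k+2$ | $2k+4$ |

For even $k$, no entry of the last row can be increased. Like Alt, we consider a scalar control without terminal constraints, take the sequence of arcs as known, and discretize only the control. His meshes are fixed on overlapping intervals, whereas ours move with the junction points.

We use several known ideas. The continuation of arcs is Alt's. The integral of the control serves as a new control, as in Kelley (1964) and Goh (1966). Maximum norm stability follows from the band matrix argument of Demko (1977). The doubling of the order rests on a duality argument of the type used by Douglas, Dupont (1974); for superconvergence in unconstrained control see Reddien (1979). The additional step is to let the new control jump at the junctions. This gives a Galerkin problem which is stable uniformly in the mesh and in the junction points. The junction points are then chosen so that the jumps vanish.

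Section 2 contains the assumptions and the change of variables. Section 3 studies the optimality system for perturbed junction points. The discrete system is defined in Section 4 and its convergence is proved in Section 5. Section 6 treats superconvergence.

## 2. Optimality conditions

Let $-\infty\le b_-<b_+\le\infty$. The problem is

$$
\text{(OC)}\qquad \operatorname{Min}\ J(u)=\phi(x(T))
$$

subject to

$$
\dot x=\psi(x,u),\quad x(0)=a,\quad b_-\le u\le b_+\ \text{ a.e. on }[0,T],
$$

with $x(t)\in\mathbb R^n$ and $u\in L^\infty(0,T;\mathbb R)$. Integral costs and time dependent data are included by adding state variables.

Put $H(x,u,\lambda)=\lambda^\top\psi(x,u)$. For a control $u$ with state $x$, the adjoint $\lambda$ and the switching function $\sigma=\sigma[u]$ are given by

$$
\dot\lambda=-H_x^\top,\qquad \lambda(T)=\phi_x(x(T))^\top,\qquad \sigma(t)=H_u(x(t),u(t),\lambda(t)).
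$$

A tilde marks the quantities belonging to a reference control $\tilde u$. We fix an integer $k\ge0$ and assume:

**(A1)** The control $\tilde u$ is admissible, and $\tilde\sigma(t)(v-\tilde u(t))\ge0$ for all real $v\in[b_-,b_+]$ and a.a. $t$.

**(A2)** One of the following cases holds.

- **(R)** $\psi$ and $\phi$ have locally Lipschitz derivatives up to order $k+2$, and $\tilde u$ is continuous.
- **(S)** $\psi(x,u)=f(x)+ug(x)$, and $f,g,\phi$ are of class $C^{k+5}$.

**(AS)** There are points $0=\tilde s_0<\tilde s_1<\dots<\tilde s_{M+1}=T$, $M\ge1$, such that on each arc $]\tilde s_{i-1},\tilde s_i[$ one of the relations $\tilde u=b_-$, $\tilde u=b_+$, $b_-<\tilde u<b_+$ holds a.e. Neighbouring arcs satisfy different relations.

Every local solution satisfies (A1). We put

$$
q=0\ \text{ in case (R)},\qquad q=1\ \text{ in case (S)},\qquad r=k+1+q .
$$

Arcs of the first two types are called boundary arcs, and $b_i$ is the value of $\tilde u$ on the boundary arc $i$. The other arcs are interior arcs. Let $\mathcal B$ be the set of all $j$ such that the arcs $j$ and $j+1$ are both boundary arcs. In case (R) this set is empty. The function $\tilde\sigma$ is continuous, so by (A1) it vanishes on the interior arcs and at all junction points.

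### Change of variables

In case (R) let $w=u$, $F=\psi$ and $G(\xi,w)=\phi(\xi)$. In case (S) only trajectories close to $\tilde x$ will occur. We may therefore multiply $g$ by a cut-off function and assume that it has a global flow $\Phi_w$. We put

$$
w(t)=\int_0^tu\,d\tau,\qquad F(\xi,w)=D\Phi_w(\xi)^{-1}f(\Phi_w(\xi)),\qquad G(\xi,w)=\phi(\Phi_w(\xi)). \tag{1}
$$

In both cases $\tilde w$ is continuous, and $F,G$ have locally Lipschitz derivatives up to order $r+1$.

Let $\kappa=1$ if (S) holds and $\phi_xg\not\equiv0$. Otherwise let $\kappa=0$; then $G$ does not depend on $w$. The norms $\|\cdot\|_1$, $\|\cdot\|_2$, $\|\cdot\|_\infty$ and the product $\langle\cdot,\cdot\rangle$ refer to the measure $m=dt+\kappa\delta_T$ on $[0,T]$. Thus the value at $T$ is a separate variable if $\kappa=1$, and is ignored if $\kappa=0$.

Put $K(\xi,w,p)=p^\top F(\xi,w)$. For every $w$ in a small ball of $L^\infty(m)$ around $\tilde w$ define $\xi=\xi[w]$ and $p=p[w]$ by

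$$
\dot\xi=F(\xi,w),\qquad \dot p=-K_\xi(\xi,w,p)^\top \tag{2}
$$

and $\xi(0)=a$, $p(T)=G_\xi(\xi(T),w(T))^\top$. The functional $\mathcal J(w)=G(\xi(T),w(T))$ has the gradient

$$
\Gamma(w)(t)=K_w(\xi(t),w(t),p(t))\quad(t<T),\qquad \Gamma(w)(T)=G_w(\xi(T),w(T)).
$$

If $w$ comes from a control $u$, then $\mathcal J(w)=J(u)$. Indeed, in case (R) we have $\xi=x$, $p=\lambda$ and $\Gamma(w)=\sigma$. In case (S) the chain rule gives

$$
x=\Phi_w(\xi),\qquad p=D\Phi_w(\xi)^\top\lambda, \tag{3}
$$

and $\partial_wD\Phi_w=g_xD\Phi_w$ yields

$$
K_w=\lambda^\top(f_xg-g_xf)=-\dot\sigma,\qquad \Gamma(w)(T)=\sigma(T). \tag{4}
$$

In particular, $\sigma(T)=0$ in case (S) with $\kappa=0$.

The derivatives $\eta,\pi$ of $\xi,p$ in a direction $v$, and the derivative of $\Gamma$, are given by

$$
\begin{aligned}
&\dot\eta=F_\xi\eta+F_wv, &&\eta(0)=0,\\
&-\dot\pi=F_\xi^\top\pi+K_{\xi\xi}\eta+K_{\xi w}v, &&\pi(T)=G_{\xi\xi}\eta(T)+G_{\xi w}v(T),\\
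&\Gamma'(w)v=K_{ww}v+K_{w\xi}\eta+F_w^\top\pi\quad(t<T),\quad &&(\Gamma'(w)v)(T)=G_{w\xi}\eta(T)+G_{ww}v(T).
\end{aligned} \tag{5}
$$

Gronwall's lemma gives the following facts on the ball. The maps $w\mapsto\xi,p,\Gamma$ have bounded Lipschitz derivatives with respect to the maximum norms. The Hessian $\Gamma'(w)$ is a bounded symmetric operator on $L^2(m)$, and as such it is Lipschitz in $w\in L^\infty(m)$. Moreover,

$$
\|\xi[w]-\xi[w']\|_\infty+\|p[w]-p[w']\|_\infty\le c\|w-w'\|_1, \tag{6}
$$

$$
\Gamma'(\tilde w)v=Rv+Av,\qquad \|Av\|_\infty\le c\|v\|_1, \tag{7}
$$

where $R=K_{ww}(\tilde\xi,\tilde w,\tilde p)$ is continuous. Throughout, $c$ and the constants in $O(\cdot)$ depend only on the problem, on $\tilde u$ and on $k$.

### Second-order condition

For $s\in\mathbb R^M$ near $\tilde s$ put $s_0=0$, $s_{M+1}=T$ and

$$
I_i(s)=\,]s_{i-1},s_i[\,,\qquad [v]_j=v(s_j+)-v(s_j-).
$$

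The arc $I_i(s)$ is given the type of $I_i(\tilde s)$. We define a closed subspace $V(s)$ of $L^2(m)$.

- In case (R), $v\in V(s)$ if $v$ vanishes on the boundary arcs.
- In case (S), $v\in V(s)$ if $v$ is constant on each boundary arc. If the first arc is a boundary arc, its constant must be $0$. If the last arc is a boundary arc and $\kappa=1$, its constant must be $v(T)$.

The constants on the boundary arcs are bounded by $c\|v\|_1$. For $z,v\in V(s)$ let

$$
Q_{s,w}(z,v)=\langle\Gamma'(w)z,v\rangle+\sum_{j\in\mathcal B}\beta_j[z]_j[v]_j,\qquad \beta_j=\frac{\dot{\tilde\sigma}(\tilde s_j)}{b_j-b_{j+1}} .
$$

**(A3)** There is $\gamma>0$ with $Q_{\tilde s,\tilde w}(v,v)\ge\gamma\|v\|_2^2$ for all $v\in V(\tilde s)$.

In case (R) this is condition (C5) of Alt (2003). In case (S) we have $\langle\Gamma'(\tilde w)v,v\rangle=J''(\tilde u)(\dot v,\dot v)$ for Lipschitz $v$ with $v(0)=0$. Hence this term is Goh's form of the second variation, and it does not depend on the cut-off. For $\mathcal B=\emptyset$ and $\kappa=1$, (A3) is the uniform positivity condition of Aronna et al. (2012). The sum is the usual contribution of bang-bang switchings (compare Maurer, Osmolovskii, 2004, and Poggiolini, Stefani, 2018).

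**LEMMA 2.1** *Let (A1)–(A3) and (AS) hold. Then $R\ge\gamma$ on the closure of every interior arc. The restriction of $(\tilde\xi,\tilde w,\tilde p)$ to $I_i(\tilde s)$ has a $C^r$ extension $(\xi^{(i)},w^{(i)},p^{(i)})$ to a neighbourhood of the closed arc which solves (2). For an interior arc it satisfies $K_w=0$. For a boundary arc it satisfies $w^{(i)}=b_i$ in case (R) and $\dot w^{(i)}=b_i$ in case (S).*

*Proof.* Insert in (A3) the indicator function of an interval of length $l$ in an interior arc. By (7), the mean of $R$ over this interval is at least $\gamma-cl$. Letting $l\to0$ gives $R\ge\gamma$.

On an interior arc $\tilde\sigma=0$, hence $K_w=0$. Since $\tilde w$ is continuous, the implicit function theorem expresses it, near each point of the closed arc, as a $C^r$ function of $(\tilde\xi,\tilde p)$. Substitution in (2) gives a differential equation with $C^r$ right-hand side, whose solution continues beyond the end points. On a boundary arc we continue $w$ as stated and solve (2). ∎

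Let $(x^{(i)},u^{(i)},\lambda^{(i)})$ be the corresponding extensions in the original variables. Put

$$
\chi^{(i)}=K_w(\xi^{(i)},w^{(i)},p^{(i)}),\qquad d_j=w^{(j)}-w^{(j+1)} .
$$

The extensions $j$ and $j+1$ agree at $\tilde s_j$. Gronwall's lemma and the mean value theorem give, as $t\to\tilde s_j$,

$$
|\xi^{(j)}(t)-\xi^{(j+1)}(t)|+|p^{(j)}(t)-p^{(j+1)}(t)|\le c\Big|\int_{\tilde s_j}^t|d_j|\,d\tau\Big|, \tag{8}
$$

$$
\chi^{(j)}(t)-\chi^{(j+1)}(t)=\big(R(\tilde s_j)+o(1)\big)d_j(t)+O\Big(\Big|\int_{\tilde s_j}^t|d_j|\,d\tau\Big|\Big). \tag{9}
$$

Our junction condition is:

**(A4)** Each $d_j$ is strictly monotone near $\tilde s_j$.

We call a junction *nontangential* if $\dot d_j(\tilde s_j)\ne0$. In case (R) this is condition (C4) of Alt (2003). In case (S) it means that $\tilde u$ jumps at $\tilde s_j$. Nontangential junctions satisfy (A4). The next lemma uses the parity argument familiar from McDanell, Powers (1971).

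**LEMMA 2.2** *Let (A1)–(A3) and (AS) hold. If $\psi$ is real analytic, then (A4) holds.*

*Proof.* For $j\in\mathcal B$ the function $d_j$ is affine and not constant. Let $j\notin\mathcal B$.

On the extended interior arc the control is an analytic function of $(x,\lambda)$ near $\tilde s_j$. In case (R) this follows from $H_u=0$. In case (S) it follows from $\ddot\sigma=0$. That equation is affine in $u$, its coefficients are analytic in $(x,\lambda)$, and by (4) the coefficient of $u$ is $-K_{ww}\neq0$. Hence $d_j$ is analytic. By (AS) it does not vanish identically.

Put $\tau=t-\tilde s_j$. The interior extension of $\tilde w$ minus the boundary extension equals $\alpha\tau^\nu(1+o(1))$ with $\alpha\ne0$ and $\nu\ge1$. By symmetry let the bound be $b_+$. On the interior side, $\tilde u<b_+$ gives $\alpha\tau^{\nu-q}<0$. On the boundary side, (9) and (4) show that $\tilde\sigma$ has the sign of $(-1)^{q+1}\alpha\tau^{\nu+q}$. Thus (A1) gives $(-1)^q\alpha\tau^{\nu+q}>0$ there. Since $\tau$ has opposite signs on the two sides, $\nu$ is odd. This implies (A4). ∎

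**EXAMPLE 2.1** Let $y(t)=(t/2)^{k+2}/(k+2)$ and consider

$$
\operatorname{Min}\ \frac12\int_0^2(x-y)^2dt,\qquad \dot x=u,\quad x(0)=y(1)-1,\quad |u|\le1 .
$$

Let $\tilde u=1$ on $]0,1[$ and $\tilde u=\dot y\in\,]0,\frac12]$ on $]1,2[$. Then $\tilde\sigma(t)=\int_t^2(\tilde x-y)\,d\tau$ is negative for $t<1$ and zero for $t\ge1$. We are in case (S) with $\kappa=0$ and $Q_{\tilde s,\tilde w}(v,v)=\|v\|_2^2$. All assumptions hold, although $H_{uu}=0$ and $\tilde u$ is discontinuous.

## 3. Regularity

From now on (A1)–(A4) and (AS) are assumed. Let $|s-\tilde s|=\max_j|s_j-\tilde s_j|\le\delta$ with $\delta$ small. Denote by $E_j$ the interval between $\tilde s_j$ and $s_j$, and by $E$ the union of these intervals. Put

$$
\rho=\rho(s)=\max_j|d_j(s_j)|,\qquad \theta=\theta(s)=\rho(s)\,|s-\tilde s| .
$$

Define $w_s=w^{(i)}$ on $I_i(s)$ and $w_s(T)=\tilde w(T)$. Then $[w_s]_j=-d_j(s_j)$. Outside $E$ we have $w_s=\tilde w$, and on $E_j$ we have $|w_s-\tilde w|=|d_j|$. Hence (A4) gives

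$$
\|w_s-\tilde w\|_\infty\le\rho,\qquad \|w_s-\tilde w\|_1\le M\theta. \tag{10}
$$

By (6) and (8) it follows that

$$
|\xi[w_s]-\xi^{(i)}|+|p[w_s]-p^{(i)}|\le c\theta\quad\text{on } I_i(s). \tag{11}
$$

For $w$ with one-sided limits at the points $s_j$ we introduce the residual

$$
\mathcal R_s(w)v=\langle\Gamma(w),v\rangle+\sum_{j\in\mathcal B}\beta_j[w]_j[v]_j,\qquad v\in V(s).
$$

The sum vanishes for continuous $w$. Its purpose is to make the residual of $w_s$ small compared with $\rho$.

**LEMMA 3.1** *For small $\delta$ we have*

$$
|\mathcal R_s(w_s)v|\le c\,\theta\|v\|_1\quad\forall v\in V(s), \tag{12}
$$

$$
|\langle\Gamma(\tilde w),w_s-\tilde w\rangle|\le c\rho^2 . \tag{13}
$$

*Proof.* If $j\notin\mathcal B$, one of $\chi^{(j)},\chi^{(j+1)}$ vanishes, so by (9) both are $O(\rho)$ on $E_j$. If $j\in\mathcal B$, then $d_j(t)=(b_j-b_{j+1})(t-\tilde s_j)$, so $E_j$ has length $O(\rho)$. Together with (10) this proves (13).

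By (11), $\Gamma(w_s)=\chi^{(i)}+O(\theta)$ on $I_i(s)$. Since $\chi^{(i)}=0$ for interior arcs, (12) follows in case (R).

In case (S) put $\sigma^{(i)}=(\lambda^{(i)})^\top g(x^{(i)})$. Then $\dot\sigma^{(i)}=-\chi^{(i)}$ and $\Gamma(w_s)(T)=\tilde\sigma(T)+O(\theta)$. Let $v_i$ be the value of $v$ on a boundary arc $I_i(s)$, and let $v_i=0$ for interior arcs. Integration over the boundary arcs gives

$$
\langle\Gamma(w_s),v\rangle=\sum_{j=1}^M\big(v_{j+1}\sigma^{(j+1)}(s_j)-v_j\sigma^{(j)}(s_j)\big)+O(\theta\|v\|_1).
$$

There is no term at $0$, because $v_1=0$. The terms at $T$ add up to $\tilde\sigma(T)(\kappa v(T)-v_{M+1})$. The first factor vanishes if $\kappa=0$ or the last arc is interior, and the second factor vanishes otherwise.

Both $\sigma^{(j)}$ and $\sigma^{(j+1)}$ vanish at $\tilde s_j$. For $j\notin\mathcal B$ their values at $s_j$ are therefore $O(\theta)$. For $j\in\mathcal B$ each of these values equals

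$$
\dot{\tilde\sigma}(\tilde s_j)(s_j-\tilde s_j)+O(|s_j-\tilde s_j|^2)=-\beta_j[w_s]_j+O(\theta).
$$

The leading terms cancel against the sum in $\mathcal R_s(w_s)v$. ∎

**LEMMA 3.2** *If $\delta$ and $\|w-\tilde w\|_\infty$ are small, then $R\ge\gamma/2$ on the interior arcs $I_i(s)$, and*

$$
Q_{s,w}(v,v)\ge\frac\gamma4\|v\|_2^2\qquad\forall v\in V(s).
$$

*Proof.* The first assertion follows from Lemma 2.1 and the continuity of $R$.

Given $v\in V(s)$, define $\bar v\in V(\tilde s)$ as follows. On a boundary arc $I_i(\tilde s)$ it is the constant value of $v$ on $I_i(s)$. On an interior arc $I_i(\tilde s)$ it equals $v$ on $I_i(s)\cap I_i(\tilde s)$ and zero elsewhere. Finally, $\bar v(T)=v(T)$.

Then $v=\bar v$ outside $E$, and $|\bar v|\le c\|v\|_2$ on $E$. Hence $\|v-\bar v\|_1\le c\delta^{1/2}\|v\|_2$. The jumps with $j\in\mathcal B$ are the same for both functions. At almost every point of $E$, either $R\ge\gamma/2$ or $|v|\le c\|v\|_2$. By (7) and (A3),

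$$
\begin{aligned}
Q_{s,\tilde w}(v,v)&\ge Q_{\tilde s,\tilde w}(\bar v,\bar v)+\int_ER(v^2-\bar v^2)\,dt-c\delta^{1/2}\|v\|_2^2\\
&\ge\gamma\|\bar v\|_2^2+\frac\gamma2\int_Ev^2dt-c\delta^{1/2}\|v\|_2^2\ \ge\ \Big(\frac\gamma2-c\delta^{1/2}\Big)\|v\|_2^2 .
\end{aligned}
$$

Replacing $\tilde w$ by $w$ changes the form by at most $c\|w-\tilde w\|_\infty\|v\|_2^2$. ∎

## 4. Discretization by control parameterization

Let $h=1/N$, and divide each interior arc $I_i(s)$ into $N$ equal cells. Let $U_N(s)$ be the set of controls which equal $b_i$ on each boundary arc $I_i(s)$ and are polynomials of degree at most $k$ on each cell. No continuity is imposed between cells.

The discrete problem is to find $s$ and $u\in U_N(s)$ such that

$$
\int_C\sigma[u](t)P(t)\,dt=0\quad\text{for all cells } C \text{ and all polynomials } P \text{ of degree}\le k, \tag{14}
$$

and, for $j=1,\dots,M$,

$$
u(s_j-)=u(s_j+)\ \text{ in case (R)},\qquad \sigma[u](s_j)=0\ \text{ in case (S)}. \tag{15}
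$$

There are as many equations as unknowns. In case (R) these are Alt's equations on our mesh. The transformation (1) and the numbers $\beta_j$ enter only the analysis.

In case (R) let $W_N(s)=U_N(s)$. In case (S) let $W_N(s)$ consist of the functions $w$ which are, on each arc separately, primitives of some $u\in U_N(s)$, and which satisfy $w(0+)=0$ and $w(T)=w(T-)$. These functions may jump at the junction points. The differences of elements of $W_N(s)$ form a subspace $V_N(s)$ of $V(s)$.

On an interior arc, the elements of $W_N(s)$ and $V_N(s)$ are piecewise polynomials of degree at most $r-1$. In case (S) they are continuous on the arc. We use $r$ equidistant Lagrange nodes in each cell, including the end points, or the midpoint if $r=1$. The operator $\mathcal I_N$ interpolates cellwise at these nodes and leaves a function unchanged on the boundary arcs and at $T$. Thus $\mathcal I_Nw_s\in W_N(s)$ and $\|\mathcal I_Nw_s-w_s\|_\infty\le ch^r$.

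**LEMMA 4.1** *For $w$ near $\tilde w$, the correspondence $u\mapsto w$ identifies the solutions of (14), (15) with the functions $w\in W_N(s)$ satisfying*

$$
\mathcal R_s(w)v=0\quad\forall v\in V_N(s), \tag{16}
$$

$$
[w]_j=0,\quad j=1,\dots,M. \tag{17}
$$

*Proof.* In case (R) the two systems are the same. In case (S), the elements of $W_N(s)$ satisfying (17) are exactly the integrals of the controls $u\in U_N(s)$. For these, (4) and integration by parts give

$$
\mathcal R_s(w)v=\sum_C\int_C\sigma[u]\,\dot v\,dt+\sum_{j=1}^M\sigma[u](s_j)\,[v]_j\qquad\forall v\in V_N(s). \tag{18}
$$

The polynomials $\dot v|_C$ and the jumps $[v]_j$ can be prescribed independently. ∎

**LEMMA 4.2** *Let $\delta$ be small, and let $\ell$ be a linear functional on $V_N(s)$ with $|\ell(v)|\le\omega\|v\|_1$. There is a unique $z\in V_N(s)$ with $Q_{s,\tilde w}(z,v)=\ell(v)$ for all $v\in V_N(s)$, and $\|z\|_\infty\le c\omega$.*

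*Proof.* Lemma 3.2 gives existence, uniqueness and $\|z\|_2\le c\omega$. Therefore $\|Az\|_\infty$, $\kappa|z(T)|$ and the values of $z$ on the boundary arcs are $O(\omega)$.

Fix an interior arc, and let $L_\mu$ be its Lagrange basis functions, extended by zero. In case (S) omit a node at $0$, and for $\kappa=1$ also a node at $T$. At the omitted nodes we already know that $z=O(\omega)$. The remaining $L_\mu$ belong to $V_N(s)$ and satisfy $\|L_\mu\|_1\le ch$. Testing with them shows that the vector $\mathbf z$ of the remaining nodal values satisfies

$$
|B\mathbf z|_\infty\le c\omega,\qquad B_{\mu\nu}=h^{-1}\int RL_\mu L_\nu\,dt .
$$

The matrix $B$ is symmetric, and $B_{\mu\nu}=0$ for $|\mu-\nu|\ge r$. Since $\gamma/2\le R\le c$, equivalence of norms on a reference cell places its spectrum in a fixed interval $[c_1,c_2]$ with $0<c_1<c_2$.

The matrix $(I-B/c_2)^l$ has spectral norm at most $(1-c_1/c_2)^l$ and at most $2rl+1$ nonzero entries in each row. The Neumann series therefore bounds the absolute row sums of $B^{-1}$ by

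$$
c_2^{-1}\sum_{l\ge0}(2rl+1)^{1/2}(1-c_1/c_2)^l<\infty .
$$

Hence $|\mathbf z|_\infty\le c\omega$. ∎

## 5. Convergence analysis

We first solve (16) for fixed $s$, and then determine $s$ from (17).

**LEMMA 5.1** *There are $\varepsilon,\delta,c_0>0$ and $N_0$ such that, for $|s-\tilde s|\le\delta$ and $N\ge N_0$, equation (16) has exactly one solution $w_N(s)\in W_N(s)$ with $\|w_N(s)-\tilde w\|_\infty\le\varepsilon$. It satisfies*

$$
\|w_N(s)-w_s\|_\infty\le c_0\,(h^r+\theta(s)), \tag{19}
$$

*and its jumps $[w_N(s)]_j$ depend continuously on $s$.*

*Proof.* For $w\in W_N(s)$ near $\tilde w$ define $Z(w)\in V_N(s)$ by

$$
Q_{s,\tilde w}(Z(w),v)=\mathcal R_s(w)v\qquad\forall v\in V_N(s).
$$

The solutions of (16) are the fixed points of $\mathcal T(w)=w-Z(w)$. For $w,w'\in W_N(s)$ in the closed $\varepsilon$-ball around $\tilde w$ we have

$$
Q_{s,\tilde w}(\mathcal T(w)-\mathcal T(w'),v)=\langle\Gamma'(\tilde w)(w-w')-\Gamma(w)+\Gamma(w'),v\rangle .
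$$

The right-hand side is bounded by $c\varepsilon\|w-w'\|_\infty\|v\|_1$. By Lemma 4.2 we can fix $\varepsilon$ so that $\mathcal T$ has Lipschitz constant $1/2$ on this ball. This gives uniqueness.

The functions $w^0=\mathcal I_Nw_s$ and $w_s$ have the same jumps for $j\in\mathcal B$. Hence (12) and Lemma 4.2 give $\|Z(w^0)\|_\infty\le c(h^r+\theta)$. For small $\delta$ and large $N$, the closed ball in $W_N(s)$ with centre $w^0$ and radius $2\|Z(w^0)\|_\infty$ lies in the $\varepsilon$-ball, by (10). It is mapped into itself by $\mathcal T$. The contraction principle yields existence and (19).

Fix $N$ and let $s^l\to s$. Every subsequence has a further subsequence along which the nodal values of $w_N(s^l)$ and its values at the midpoints of the boundary arcs converge. Along it, $w_N(s^l)$ converges boundedly and $m$-a.e. to some $w\in W_N(s)$ in the closed $\varepsilon$-ball, and the jumps converge. The basis functions of $V_N(s^l)$ converge in the same sense. By (6) we can pass to the limit in (16). Uniqueness gives $w=w_N(s)$, which proves continuity. ∎

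**THEOREM 5.1** *Let (A1)–(A4) and (AS) hold, and let $r=k+1$ in case (R), $r=k+2$ in case (S). There are $\varepsilon,\delta>0$ such that, for all large $N$, system (14), (15) has a solution $(u_N,s_N)$ with*

$$
|s_N-\tilde s|\le\delta,\qquad \|w_N-\tilde w\|_\infty\le\varepsilon, \tag{20}
$$

*where $w_N$ is the transformed control. Every such solution, with its state $x_N$ and adjoint $\lambda_N$, satisfies*

$$
\max_i\|u_N-u^{(i)}\|_{L^\infty(I_i(s_N))}+\|u_N-\tilde u\|_{L^1(0,T)}\le ch^{k+1}, \tag{21}
$$

$$
\|x_N-\tilde x\|_\infty+\|\lambda_N-\tilde\lambda\|_\infty+\|w_N-\tilde w\|_\infty+\max_j|d_j(s_{N,j})|\le ch^r, \tag{22}
$$

$$
|J(u_N)-J(\tilde u)|\le ch^{2r}. \tag{23}
$$

*In particular, $|s_{N,j}-\tilde s_j|\le ch^r$ at a nontangential junction, and $|s_{N,j}-\tilde s_j|\le ch^{r/\nu}$ if $d_j$ has a zero of order $\nu$ at $\tilde s_j$. If $\psi$ is real analytic, (A4) can be omitted.*

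*Proof.* Decrease $\delta$ in Lemma 5.1 so that $4c_0\delta\le1$. Since $[w_s]_j=-d_j(s_j)$ and $\theta\le\delta\rho$, (19) gives

$$
\big|[w_N(s)]_j+d_j(s_j)\big|\le2c_0h^r+\tfrac12\rho(s). \tag{24}
$$

For large $N$, (A4) allows us to define a continuous map $\tau\mapsto s(\tau)$ on the cube $[-4c_0h^r,4c_0h^r]^M$ by $d_j(s_j)=\tau_j$, with $|s(\tau)-\tilde s|\le\delta$. By (24), the continuous map

$$
\tau\mapsto\big(\tau_j+[w_N(s(\tau))]_j\big)_{j=1}^M
$$

takes the cube into itself. Brouwer's theorem provides a fixed point, and at this point (17) holds. Lemma 4.1 now gives existence.

Let $(u_N,s)$ be any solution satisfying (20). Then $w_N=w_N(s)$, and (17), (24) imply $\rho\le4c_0h^r$. By (19),

$$
e:=w_N-w_s\in V(s),\qquad \|e\|_\infty+\rho\le ch^r . \tag{25}
$$

Together with (10), (6) and (3) this proves (22). In case (R) it also proves (21).

In case (S), the inverse inequality for polynomials gives on each cell

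$$
|u_N-u^{(i)}|\le ch^{-1}\|w_N-\mathcal I_Nw_s\|_\infty+\Big|\frac d{dt}(\mathcal I_Nw_s-w_s)\Big|\le ch^{r-1}=ch^{k+1}.
$$

On the boundary arcs $u_N=u^{(i)}$. By (A4), $\int_{E_j}|u^{(j)}-u^{(j+1)}|\,dt=|d_j(s_j)|\le\rho$. This proves (21).

Finally, Taylor's formula gives

$$
J(u_N)-J(\tilde u)=\langle\Gamma(\tilde w),w_s-\tilde w\rangle+\langle\Gamma(\tilde w),e\rangle+O(h^{2r}).
$$

The first term is $O(\rho^2)$ by (13). By (10), the second equals $\mathcal R_s(w_s)e+O(\rho\|e\|_\infty)$, which is $O(\rho\|e\|_\infty)$ by (12). Now (23) follows from (25). The assertion on analytic data is Lemma 2.2. ∎

**REMARK 5.1** By the differential equations, $\dot x_N$, $\dot\lambda_N$ and the multiplier $\mp\sigma[u_N]$ also have error $O(h^{k+1})$ on each arc. Thus all components of the error estimated by Alt (2003) are covered.

As in that paper, the bounds are not imposed on the interior arcs. In case (R), truncating $u_N$ at the bounds does not increase $\|u_N-\tilde u\|_\infty$. In case (S), (21) shows that $u_N$ is admissible for large $N$ if $\tilde u$ keeps a positive distance from the bounds on the interior arcs.

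**REMARK 5.2** The estimates tolerate inexact equations. Let $u\in U_N(s)$ and $s$ satisfy (20). Suppose that the residuals are at most $\omega\int_C|P|\,dt$ in (14) and at most $\omega$ in (15). Then $|\mathcal R_s(w)v|\le c\omega h^{-q}\|v\|_1$ on $V_N(s)$, where for $q=1$ we use (18) and inverse inequalities. The contraction property gives

$$
\|w-w_N(s)\|_\infty\le2\|Z(w)\|_\infty\le c\omega h^{-q}.
$$

If $\omega=O(h^{r+q})$, then (24) again yields (25), and (21)–(23) follow as before.

## 6. Superconvergence and Newton correction

In this section we add:

**(A5)** All junctions are nontangential. In case (S) the first arc is a boundary arc, and either the last arc is a boundary arc or $\kappa=0$.

Let $(u_N,s)$ be a solution as in Theorem 5.1, and let $e$ be given by (25). By (A5),

$$
|s-\tilde s|\le ch^r,\qquad \theta\le ch^{2r}.
$$

The second part of (A5) ensures that $V_N(s)$ imposes no end condition on any interior arc.

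**LEMMA 6.1** *Let (A5) hold and let $N$ be large. Let $\tau$ be one of the points $s_0,\dots,s_{M+1}$ or, in case (R), any mesh point. Let $\ell(w)$ be a component of $\xi[w](\tau)$ or $p[w](\tau)$, or the mean of $w$ over a boundary arc. Then*

$$
|\ell(w_N)-\ell(w_s)|\le ch^{2r}.
$$

*Proof.* We call the interior arcs, cut at $\tau$ if necessary, the pieces. In case (S) no arc is cut. Evaluate the coefficients of (5) at $w_s$. By Lemma 2.1 and (2) they are uniformly bounded in $W^{r,\infty}$ on each arc. With a fundamental matrix $Y$ of $\dot\eta=F_\xi\eta$ we have

$$
\eta(t)=Y(t)\int_0^tY^{-1}F_wv\,dt',
$$

$$
Y(\tau)^\top\pi(\tau)=Y(T)^\top\pi(T)+\int_\tau^TY^\top(K_{\xi\xi}\eta+K_{\xi w}v)\,dt .
$$

Changing the order of integration shows that $\ell'(w_s)v=\langle\zeta,v\rangle$, where $\zeta$ is uniformly bounded in $L^\infty(m)$ and in $W^{r,\infty}$ on each piece. For a mean value this is obvious.

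Write $Q=Q_{s,w_s}$. By Lemma 3.2 there is $z\in V(s)$ with $\|z\|_2\le c$ and

$$
Q(z,v)=\langle\zeta,v\rangle\qquad\forall v\in V(s).
$$

The functions $\eta,\pi$ belonging to the direction $z$ are uniformly bounded. On the interior arcs,

$$
K_{ww}z=\zeta-K_{w\xi}\eta-F_w^\top\pi,
$$

and $K_{ww}\ge\gamma/2$ for large $N$. Hence $\|z\|_\infty\le c$.

If $z$ is bounded in $W^{l,\infty}$ on a piece and $l<r$, then (5) bounds $\eta,\pi$ in $W^{l+1,\infty}$ there. The last identity then does the same for $z$. By induction, $z$ is uniformly bounded in $W^{r,\infty}$ on each piece. Therefore $z_N=\mathcal I_Nz$ satisfies $\|z-z_N\|_\infty\le ch^r$. By (A5), $z_N\in V_N(s)$.

Using (25) and the symmetry of $Q$, we obtain

$$
\ell(w_N)-\ell(w_s)=\langle\zeta,e\rangle+O(h^{2r})=Q(z-z_N,e)+Q(e,z_N)+O(h^{2r}).
$$

The first term on the right is $O(h^{2r})$. For the second, (16) and (12) give

$$
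Q(e,z_N)=\mathcal R_s(w_N)z_N-\mathcal R_s(w_s)z_N+O(\|e\|_\infty^2)=O(\theta+h^{2r})=O(h^{2r}).\qquad ∎
$$

Let $\sigma_N=\sigma[u_N]$. For $j\in\mathcal B$ put $s_j^*=s_j$. For $j\notin\mathcal B$ put

$$
s_j^*=s_j-\frac{\sigma_N(s_j)}{\dot\sigma_N(s_j)}\ \text{ in case (R)},\qquad
s_j^*=s_j-\frac{\dot\sigma_N(s_j)}{\ddot\sigma_N(s_j)}\ \text{ in case (S)}, \tag{26}
$$

with derivatives taken from the side of the boundary arc. These are explicit expressions in $s_j$, $x_N(s_j)$, $\lambda_N(s_j)$ and the active bound. No further system has to be solved.

**THEOREM 6.1** *Let (A1)–(A3), (A5) and (AS) hold. For large $N$, every solution $(u_N,s)$ of (14), (15) satisfying (20) has the following properties.*

*(a) On every boundary arc $I_i(s)$,*

$$
|x_N-x^{(i)}|+|\lambda_N-\lambda^{(i)}|\le ch^{2r}.
$$

*(b) The points $s_j^*$ are well defined, and*

$$
|s^*-\tilde s|\le ch^{2k+2}\ \text{ in case (R)},\qquad |s^*-\tilde s|\le ch^{2k+4}\ \text{ in case (S)}.
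$$

*(c) In case (R), $|x_N-\tilde x|+|\lambda_N-\tilde\lambda|$ is at most $ch^{2k+2}$ at the mesh points and at most $ch^{k+2}$ on $[0,T]$.*

*Proof.* (a) On a boundary arc $e$ is constant, hence $O(h^{2r})$ by Lemma 6.1. By the same lemma and (11), the differences $\xi[w_N]-\xi^{(i)}$ and $p[w_N]-p^{(i)}$ are $O(h^{2r})$ at the ends of the arc. Gronwall's lemma extends this bound to the whole arc. In case (S), (3) transfers it to $x$ and $\lambda$.

(b) For $j\in\mathcal B$, (17) gives

$$
(b_j-b_{j+1})(s_j-\tilde s_j)=d_j(s_j)=[e]_j=O(h^{2r}).
$$

Let $j\notin\mathcal B$, and let $i$ be the adjacent boundary arc. By (9) and (A5),

$$
\chi^{(i)}(\tilde s_j)=0,\qquad |\dot\chi^{(i)}(\tilde s_j)|=R(\tilde s_j)|\dot d_j(\tilde s_j)|>0 .
$$

Along solutions of (2) with $\dot w=qb_i$ we have

$$
\frac d{dt}K_w=K_{w\xi}F-K_\xi F_w+qb_iK_{ww}.
$$

This is a locally Lipschitz function of $(\xi,w,p)$. Thus $\dot\chi^{(i)}$ is Lipschitz, and a Newton step for $\chi^{(i)}$ starting at $s_j$ has error $O(|s_j-\tilde s_j|^2)=O(h^{2r})$.

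By the proof of (a), the one-sided values of $\Gamma(w_N)$ and of its time derivative at $s_j$ differ from $\chi^{(i)}(s_j)$ and $\dot\chi^{(i)}(s_j)$ by $O(h^{2r})$. The Newton step for $\Gamma(w_N)$ is therefore defined and has error $O(h^{2r})$. This step is (26), because $\Gamma(w_N)=\sigma_N$ in case (R) and $\Gamma(w_N)=-\dot\sigma_N$ in case (S).

(c) By (6) and (10), $\xi[w_s]-\tilde x$ and $p[w_s]-\tilde\lambda$ are $O(\theta)$. Lemma 6.1 gives the bound $ch^{2k+2}$ at the mesh points, and (a) with (11) gives it on the boundary arcs. In a cell, the derivatives of $x_N-\tilde x$ and $\lambda_N-\tilde\lambda$ are $O(h^{k+1})$ by (22). Integration from a mesh point completes the proof. ∎

**EXAMPLE 6.1** The problem of Example 2.1 satisfies (A5). Let $k$ be even. Here $\Gamma(w_N)=x_N-y$. By (16), $x_N$ is the $L^2(s,2)$ projection of $y$ onto the continuous piecewise polynomials of degree $k+1$.

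The error of the cellwise projection is $\alpha((2-s)h)^{k+2}P_{k+2}$, where $P_{k+2}$ is the Legendre polynomial of the cell and $\alpha>0$ depends only on $k$. Since $P_{k+2}(\pm1)=1$, the cellwise projection is continuous, and so it equals $x_N$. The errors of the state and, on the interior arc, of the control therefore have exact orders $h^{k+2}$ and $h^{k+1}$.

Put $D(t)=y(t)-x(0)-t$. Then $D(1)=0$, $\dot D\le-\frac12$ and $\ddot D(1)\ne0$. Continuity of $x_N$ at $s$ means

$$
D(s)=\alpha((2-s)h)^{k+2},
$$

so $1-s$ is positive and of exact order $h^{k+2}$. Formula (26) is a Newton step for $D$, hence $|s^*-1|$ has exact order $h^{2k+4}$. The same is true of

$$
J(u_N)-J(\tilde u)=\frac12\int_s^2(x_N-y)^2dt-\frac12\int_s^1D^2dt,
$$

because the last integral is $O(h^{3k+6})$. Thus, for even $k$, the orders in the last row of the table in Section 1 are attained.
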